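\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\paradot}[1]{\medskip\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{note*}{Note}

\newcommand{\leqa}{\stackrel{+}{\leq}}
\newcommand{\geqa}{\stackrel{+}{\geq}}
\newcommand{\equa}{\stackrel{+}{=}}
\newcommand{\geqm}{\stackrel{\times}{\geq}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\om}{\omega}
\newcommand{\bin}{\{0,1\}}
\newcommand{\kpm}[2]{K_*(#1|#2{*})}

\begin{document}

\title{\bf A Characterization of the Effective Bounds\\
on Future Prediction Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
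\maketitle

\begin{abstract}
Chernov, Hutter and Schmidhuber bounded the future loss of Solomonoff's
predictor $M$ in terms of the complexity of the environment given the past.
We ask which bounds on the future loss $M$ satisfies, and whether a predictor
free of all computability constraints can satisfy better ones. We answer both
questions, to within an additive constant, for co-enumerable bounds on the
expected future log-loss in any computable family of environments. If such a
bound holds for some predictor that dominates the computable measures, then it
holds for $M$, and this happens exactly when a certain Shannon information
inequality holds for all priors. From a completely arbitrary predictor, $M$
inherits the bound at a price of at most $K(l)$ bits, where $l$ is the length
of the past. Conditional complexity cannot account for these bounds: in one
computable family $M$ has constant future loss, while every enumerable
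predictor that is given the past loses $\ln l-O(1)$. This gap is the largest
possible.
\end{abstract}

\section{Introduction}\label{secInt}

A sequential predictor reads a sequence sampled from an unknown measure $\mu$
and assigns probabilities to each symbol before seeing it. Solomonoff's
predictor $M$ dominates all enumerable semimeasures. Its \emph{total} loss is
therefore bounded by the Kolmogorov complexity of $\mu$~\cite{Sol78}, and it
inherits the total loss bounds of every computable predictor~\cite{Hut07}.
The \emph{future} loss, counted after some past $x$ has been seen, is harder
to control. It depends on the ratios $M(xy)/M(x)$, and dominance does not pass
to ratios.

Chernov, Hutter and Schmidhuber~\cite{CHS07} obtained two such posterior
bounds. The first is the conditional complexity $K(\mu|x)$ plus the complexity
of the length of $x$. The second is a monotone variant $\kpm{\mu}{x}$ plus the
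complexity of the randomness deficiency of $x$. These are still the bounds
quoted when $M$ is compared with a universal predictor that is restarted with
the past as side information~\cite{EHS26}. In both, the main term is the
length of a program that recovers $\mu$ from $x$. They say, in effect, that
$M$ learns about as much from the past as an algorithm can.

\paradot{What's new}
We turn from particular posterior bounds to the set of all of them. Which
bounds does $M$ satisfy? Could a better one be had by normalizing $M$, by
giving it an oracle, or by replacing it with an arbitrary incomputable
predictor? We fix a computable family of environments and allow any bound on
the expected future loss that can be approximated from above. The bound may
depend on the environment, on the past or its length, and on the loss suffered
so far. The bounds of~\cite{CHS07} are of this form.

The answer is that $M$ has the best bounds. It satisfies every bound met by an
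arbitrary predictor, with at most the complexity of the length of the past
added (Theorem~\ref{thm:any}). If the competitor dominates all computable
measures, only a constant is added (Theorem~\ref{thm:main}). The latter
theorem also identifies the valid bounds: they are the solutions of an
inequality for Shannon information, in which neither machines nor complexities
occur.

This yields bounds of a new kind. For instance, the future loss is at most the
logarithm of any effective bound on the number of environments that can still
be confused with the true one (Corollaries~\ref{cor:any}
and~\ref{cor:conf}). No computable predictor has this property. In fact $M$
can have constant loss throughout a computable family in which
$\E K(\mu|x)$ reaches $\log_2\ell(x)-O(1)$ (Theorem~\ref{thm:gap}). So $M$ can
learn more from the past than any algorithm can, and we determine how much
more.

\paradot{Contents}
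Sections~\ref{secNot} and~\ref{secSetup} fix the notation and the setting.
Section~\ref{secAny} proves a coding lemma for relative entropy and compares
$M$ with arbitrary predictors. Section~\ref{secGap} separates $M$ from
conditional complexity. The characterization is stated and applied in
Section~\ref{secMain} and proved in Section~\ref{secProof}.
Section~\ref{secDisc} discusses the hypotheses and some open problems.

\section{Notation \& Definitions}\label{secNot}

Our notation is close to that of~\cite{CHS07}. Standard facts about
complexity and entropy can be found in~\cite{LV08,CT06}.

\paradot{Strings and inequalities}
The alphabet $\X\supseteq\bin$ is finite. A string $x\in\X^*$ has length
$\ell(x)$, the empty string is $\epsilon$, and $x\sqsubseteq z$ means that $x$
is a prefix of $z$. We write $\om_{k:n}=\om_k\ldots\om_n$ and
$\om_{<n}=\om_{1:n-1}$. The signs $\leqa$, $\geqa$, $\equa$ hide an additive
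constant, and $\geqm$ hides a positive factor. Losses and Shannon information
are measured in nats, complexities in bits.

\paradot{(Semi)measures}
A semimeasure is a function $\rho:\X^*\to[0,1]$ with
$\sum_{a\in\X}\rho(xa)\le\rho(x)$ for all $x$. It is a measure if these are
equalities and $\rho(\epsilon)=1$, and it is positive if it never vanishes.
We put $\rho(y|x):=\rho(xy)/\rho(x)$. Every semimeasure can be increased to a
measure by distributing the missing mass level by level. An infinite sequence
is identified with the measure concentrated on it.

\paradot{Enumerability}
A real function is \emph{enumerable} (\emph{co-enumerable}) if it can be
computably approximated from below (above), and computable if it is both.
Solomonoff's prior $M$ is a positive enumerable semimeasure such that
$M\geqm 2^{-K(j)}\nu_j$ for every uniformly enumerable sequence of
semimeasures $\nu_j$, with a factor independent of $j$. Here $K$ is prefix
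complexity. We fix a computable nondecreasing sequence of rational-valued
semimeasures $M_s$ converging to $M$.

\paradot{Complexity monotone in conditions}
The complexity $\kpm{y}{x}$ of~\cite[Def.\,6]{CHS07} is defined like $K(y|x)$,
except that the machine reads $x$ from left to right, sees no end marker, and
must halt without reading beyond $x$. It is co-enumerable, and
by~\cite[Sec.\,6]{CHS07}
\begin{gather*}
 K(y|x)\leqa\kpm{y}{x}\leqa K(y),\\
 \kpm{y}{xz}\le\kpm{y}{x},\qquad \sum_y 2^{-\kpm{y}{x}}\le1 .
\end{gather*}

\paradot{Relative entropy}
For a measure $\mu$ and a nonnegative multiple $\rho$ of a semimeasure let
\[
 D_n(\mu\|\rho):=\sum_{z\in\X^n}\mu(z)\ln\frac{\mu(z)}{\rho(z)},\qquad
 D(\mu\|\rho):=\sup_n D_n(\mu\|\rho).
\]
Terms with $\mu(z)=0$ are omitted, here and in similar sums. By the log-sum
inequality, $D_n$ is nondecreasing in $n$, and it is nonnegative if $\rho$ is
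a semimeasure. If $\rho\ge e^{-a}\sigma$, then
$D_n(\mu\|\rho)\le D_n(\mu\|\sigma)+a$.

\section{Setup}\label{secSetup}

\paradot{Tasks}
A \emph{task} $(\mu,l)$ consists of a measure $\mu$, the environment, and the
length $l\ge0$ of the past. A \emph{list} is a sequence of tasks
$(\mu_i,l_i)_{i\in\N}$ such that $\mu_i(x)$ is computable from $(i,x)$ and
$l_i$ from $i$. Expectation under $\mu_i$ is denoted by $\E_i$. A list may
be very large. It may pair all lengths with all rational Markov chains, or
with all measures whose programs are provably correct in Peano arithmetic.
Hidden constants may depend on the list and on the bound and predictors under
discussion, but never on the task number $i$.

\paradot{Past, future, and total loss}
A \emph{conditional predictor} $W$ assigns to each past $x$ a semimeasure
$W_x$ on the continuations. No computability is assumed, and no consistency
between different pasts. Its \emph{future loss} on task $i$ is
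\[
 F_i(W):=\sum_{x\in\X^{l_i}}\mu_i(x)\,D\big(\mu_i(\cdot|x)\,\|\,W_x\big).
\]
The \emph{past loss} and the \emph{total loss} of a semimeasure $\rho$ are
\[
 P_i(\rho):=D_{l_i}(\mu_i\|\rho),\qquad T_i(\rho):=D(\mu_i\|\rho).
\]
A positive semimeasure $\rho$ is also a conditional predictor, with
$W_x=\rho(\cdot|x)$. Its past loss is finite, and the chain rule gives
\begin{equation}\label{eq:chain}
 F_i(\rho)=T_i(\rho)-P_i(\rho).
\end{equation}
This quantity bounds the expected sum over $t>l_i$ of the squared errors, of
the squared Hellinger distances, and of several other measures of prediction
error~\cite[Sec.\,3]{CHS07}. Since $M$ is enumerable, $P_i(M)$ is a
co-enumerable function of $i$.

\paradot{Individual pasts}
Although $F_i$ averages over the past, statements about one particular past
are included. Given $\mu$ and $x$ with $\mu(x)>0$, let $\mu_i$ print $x$ and
then continue according to $\mu(\cdot|x)$, and let $l_i=\ell(x)$. Then
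$F_i(W)=D(\mu(\cdot|x)\|W_x)$ and $P_i(\rho)=-\ln\rho(x)$. We call this the
task of $(\mu,x)$.

\paradot{Priors}
A \emph{prior} $\pi$ is a finitely supported probability distribution on task
numbers. It defines random variables $\theta\sim\pi$, $\om\sim\mu_\theta$,
and $L:=l_\theta$. With the Bayes mixture $\mu_\pi:=\sum_i\pi_i\mu_i$, the
Shannon mutual information is
$I(\theta;\om_{1:n})=\sum_i\pi_iD_n(\mu_i\|\mu_\pi)$. It increases with $n$ to
$I(\theta;\om)\le H(\pi)$. For every semimeasure $\sigma$,
\begin{equation}\label{eq:bayes}
 \sum_i\pi_iD_n(\mu_i\|\sigma)
 =I(\theta;\om_{1:n})+D_n(\mu_\pi\|\sigma)\ge I(\theta;\om_{1:n}),
\end{equation}
and hence also $\sum_i\pi_iT_i(\sigma)\ge I(\theta;\om)$.

\paradot{Known posterior bounds}
Let $d_\mu(x):=\log_2(M(x)/\mu(x))$ be the randomness deficiency. For all
computable measures $\mu$ and strings $x,y$, Theorems~1 and~7
of~\cite{CHS07} state that
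\begin{align}
 \log_2\frac{\mu(y|x)}{M(y|x)}&\leqa K(\mu|x)+K(\ell(x)),\label{eq:chs1}\\
 \log_2\frac{\mu(y|x)}{M(y|x)}&\leqa \kpm{\mu}{x}+K(\lceil d_\mu(x)\rceil).
 \label{eq:chs2}
\end{align}
Taking expectations gives bounds on $F_i(M)$ for every list.

\paradot{The restarted predictor}
Call $W$ enumerable if $W_x(y)$ is enumerable as a function of $(x,y)$. There
is an enumerable conditional predictor $V$ with $V_x(y)\geqm W_x(y)$ for every
enumerable $W$, namely Solomonoff's prior for a machine that has $x$ on an
auxiliary tape. Thus $F_i(V)\leqa F_i(W)$ for all enumerable $W$, and in
particular for all computable ones. The ratio $M(y|x)$ is not
enumerable~\cite{LH15}, so this does not apply to $M$ itself.

\section{Posterior Bounds from Arbitrary Predictors}\label{secAny}

\paradot{A coding lemma for relative entropy}
The coding theorem turns co-enumerable code lengths that satisfy Kraft's
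inequality into an effective code. We need a version in which the objects are
measures and the requested lengths are relative entropies. The difficulty is
that one piece of probability mass can serve many measures at once. The best
way to share it depends on requests that have not yet been enumerated, and
mass cannot be moved once it has been placed. It turns out that this costs at
most one nat.

\begin{lemma}\label{lem:code}
From programs for a list and for a co-enumerable function
$g:\N\to[0,\infty]$ one can effectively construct an enumerable semimeasure
$\xi$ with the following property. If
\begin{equation}\label{eq:kraft}
 I(\theta;\om)\le\sum_i\pi_i\,g(i)\quad\text{for every prior }\pi,
\end{equation}
then $T_i(\xi)\le g(i)+1$ for all $i$. Condition~\eqref{eq:kraft} holds
whenever some semimeasure $\sigma$, enumerable or not, satisfies
$T_i(\sigma)\le g(i)$ for all $i$.
\end{lemma}

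\begin{proof}
The last sentence follows from~\eqref{eq:bayes}.

We maintain a finite combination $\eta$ of the $\mu_i$ with nonnegative
rational coefficients, starting from $\eta=0$. Every triple $(i,n,\delta)$
with $i,n\in\N$ and rational $\delta>0$ is inspected infinitely often. At its
$j$th inspection we try to verify
\begin{equation}\label{eq:test}
 D_n(\mu_i\,\|\,\eta+\delta\mu_i)>g(i)+1,
\end{equation}
using a lower approximation of the left side with error at most $2^{-j}$ and
the $j$th upper approximation of $g(i)$. The left side is computable, because
$p\ln(p/(q+\delta p))$ tends to $0$ as $p\to0$, effectively and uniformly for
bounded $q\ge0$. If the verification succeeds, we \emph{update}
$\eta:=\eta+\delta\mu_i$. If an update makes $\eta(\epsilon)>1$, we stop. Let
$\xi$ be the supremum of those values of $\eta$ that have
$\eta(\epsilon)\le1$. In all cases $\xi$ is an enumerable semimeasure.

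Suppose that the construction never stops. Then $\eta\le\xi$ at all times. If
$D_n(\mu_i\|\xi+\delta\mu_i)>g(i)+1$ for some triple, then~\eqref{eq:test}
always holds for this triple with a fixed positive margin. The triple would
cause infinitely many updates of mass $\delta$, which is impossible. So
$D_n(\mu_i\|\xi+\delta\mu_i)\le g(i)+1$ for all triples. Letting $\delta\to0$
and then $n\to\infty$ gives $T_i(\xi)\le g(i)+1$.

It remains to show that stopping contradicts~\eqref{eq:kraft}. Let
$\eta_t=\eta_{t-1}+\delta_t\mu_{i_t}$, $t=1,\ldots,m$, be all the updates, so
that $\eta_0=0$ and $w:=\sum_t\delta_t>1$. Let $n$ be the largest length used
in them. By~\eqref{eq:test} and monotonicity in the length,
\[
 D_n(\mu_{i_t}\|\eta_t)>g(i_t)+1\qquad(t=1,\ldots,m).
\]
Define the prior $\pi_i:=\frac1w\sum_{t:i_t=i}\delta_t$, whose Bayes mixture
is $\mu_\pi=\eta_m/w$. Summing over those $z\in\X^n$ with $\eta_m(z)>0$, we
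obtain
\begin{align*}
 \sum_t\delta_t\big[D_n(\mu_{i_t}\|\eta_t)-D_n(\mu_{i_t}\|\mu_\pi)\big]
 &=\sum_z\sum_t\big(\eta_t(z)-\eta_{t-1}(z)\big)
    \ln\frac{\mu_\pi(z)}{\eta_t(z)}\\
 &\le\sum_z\int_0^{\eta_m(z)}\ln\frac{\mu_\pi(z)}{u}\,du
 \;\le\;\sum_z\mu_\pi(z)=1 .
\end{align*}
The first inequality holds because the integrand decreases in $u$. The second
is $\int_0^v\ln(s/u)\,du=v\ln(s/v)+v\le s$. Consequently
\[
 w\,I(\theta;\om_{1:n})=\sum_t\delta_tD_n(\mu_{i_t}\|\mu_\pi)
 >\sum_t\delta_t\,g(i_t)+w-1>w\sum_i\pi_i\,g(i),
\]
contrary to~\eqref{eq:kraft}.
\end{proof}

Without the requirement of enumerability, the lemma is a form of the
redundancy--capacity theorem; see~\cite{Hau97}. Ryabko~\cite{Rya18} showed
that on any class of measures, any predictor is matched at every time $n$, up
to $O(\log n)$, by some discrete Bayes mixture. His mixture is built from the
competitor and need not be effective. The plan of our proof, to add mass while
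a constraint is violated and to read a dual solution off the record of
updates, is that of online primal-dual algorithms~\cite{BN09}.

\paradot{Inheriting bounds}
To bound the future loss we request a total loss equal to $M$'s own past loss
plus the desired bound.

\begin{theorem}\label{thm:any}
Fix a list and a co-enumerable function $B:\N\to[0,\infty)$. If some
conditional predictor $W$ satisfies $F_i(W)\le B(i)$ for all $i$, then
\begin{equation}\label{eq:any}
 F_i(M)\leqa B(i)+\E_i\big[\kpm{l_i}{\om_{1:l_i}}\big]\ln2
 \leqa B(i)+K(l_i)\ln2 .
\end{equation}
The constant does not depend on $W$. It is at most $K(p)\ln2+O(1)$, where $p$
is a pair of programs for the list and for $B$.
\end{theorem}

\begin{proof}
Put $\tau(x):=2^{-\kpm{\ell(x)}{x}}$. For every string $z$,
\[
 \sum_{x\sqsubseteq z}\tau(x)\le\sum_l2^{-\kpm{l}{z}}\le1 .
\]
Increase $M$ to a measure $\bar M$. For every $n$,
\[
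 \sum_{\ell(x)\le n}\tau(x)M(x)
 \le\sum_{z\in\X^n}\bar M(z)\sum_{x\sqsubseteq z}\tau(x)\le1 .
\]
Let $W'_x$ be the semimeasure that equals $1$ on the proper prefixes of $x$,
equals $W_x(y)$ at $xy$, and vanishes elsewhere. Then
$\sigma:=\sum_x\tau(x)M(x)W'_x$ is a semimeasure with
$\sigma(xy)\ge\tau(x)M(x)W_x(y)$. Therefore
\[
 T_i(\sigma)\le g(i):=P_i(M)+B(i)+\E_i\big[\kpm{l_i}{\om_{1:l_i}}\big]\ln2 .
\]
The semimeasure $\sigma$ need not be enumerable, but $g$ is co-enumerable.
Lemma~\ref{lem:code} gives an enumerable $\xi$, constructed from $p$ alone,
with $T_i(\xi)\le g(i)+1$. Since $M\geqm2^{-K(p)}\xi$, we have
$T_i(M)\le g(i)+K(p)\ln2+O(1)$. Subtracting $P_i(M)$ and
using~\eqref{eq:chain} finishes the proof.
\end{proof}

The device of following $M$ up to $x$ and another predictor afterwards comes
from the proof of~\eqref{eq:chs1}, and the summation along prefixes
is~\cite[Lem.\,12]{CHS07}. Functions such as $\tau$ are the time semimeasures
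of Vovk and Pavlovic~\cite{VP17}. What Lemma~\ref{lem:code} adds is that the
other predictor no longer has to be simulated.

\paradot{Examples}
Taking $W=V$ recovers the expected form of~\eqref{eq:chs1}. Taking for $W$ a
Bayes mixture shows that every co-enumerable estimate of its future loss
passes to $M$ in the form~\eqref{eq:any}, even if its prior weights are
incomputable.

Two purely statistical quantities also give bounds. The first is the
Bhattacharyya affinity of the pasts of two tasks,
\[
 A(i,j):=\sum_{x\in\X^l}\sqrt{\mu_i(x)\mu_j(x)},
 \qquad\text{where } l=\min\{l_i,l_j\}.
\]
It is $1$ if the two distributions on $\X^l$ coincide and $0$ if their
supports are disjoint. So a sum of $A(i,j)$ over $j$ counts the tasks that can
be confused with task $i$. The second is the conditional capacity
\[
 C_l:=\sup_\pi I(\theta;\om_{l+1:\infty}\mid\om_{1:l}),
\]
where $\pi$ ranges over the priors on tasks with $l_i=l$. Quantities of this
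type are the minimax values of batch learning with log-loss~\cite{FF18}.

\begin{corollary}\label{cor:any}
Fix a list.

$(i)$ If $B:\N\to[0,\infty)$ is co-enumerable and
$\sum_{j:\,l_j=l_i}A(i,j)\le e^{B(i)}$ for all $i$, then~\eqref{eq:any} holds.

$(ii)$ Let $l$ be a length occurring in the list. Every conditional predictor
$W$ has $\sup_{i:\,l_i=l}F_i(W)\ge C_l$. If $C_l<\infty$, then, with a
constant independent of $l$,
\[
 \sup_{i:\,l_i=l}F_i(M)\leqa C_l+K(l,\lceil C_l\rceil)\ln2 .
\]
\end{corollary}

\begin{proof}
$(i)$ Let $Z(x):=\sum_{j:\,l_j=\ell(x)}\sqrt{\mu_j(x)}$. The hypothesis says
that $\sum_{x\in\X^{l_i}}\sqrt{\mu_i(x)}\,Z(x)\le e^{B(i)}$ for all $i$, so
$Z$ is finite. Where $Z(x)>0$, let $W_x$ be the mixture of the measures
$\mu_j(\cdot|x)$, $l_j=\ell(x)$, with weights $\sqrt{\mu_j(x)}/Z(x)$.
Elsewhere $W_x$ is arbitrary. Jensen's inequality gives
\[
 F_i(W)\le\sum_{x\in\X^{l_i}}\mu_i(x)\ln\frac{Z(x)}{\sqrt{\mu_i(x)}}
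 \le\ln\sum_{x\in\X^{l_i}}\sqrt{\mu_i(x)}\,Z(x)\le B(i),
\]
and Theorem~\ref{thm:any} applies.

$(ii)$ Apply~\eqref{eq:bayes} to the posterior given each $x\in\X^l$ and
average over $x$. This gives
$\sum_i\pi_iF_i(W)\ge I(\theta;\om_{l+1:\infty}|\om_{1:l})$, and the lower
bound follows. For $l,k\in\N$ let $g_{l,k}(i):=P_i(M)+k$ if $l_i=l$, and
$g_{l,k}(i):=\infty$ otherwise. Lemma~\ref{lem:code} gives uniformly
enumerable semimeasures $\xi_{l,k}$. If $k=\lceil C_l\rceil$, then every prior
on tasks with $l_i=l$ satisfies
\[
 I(\theta;\om)\le I(\theta;\om_{1:l})+k\le\sum_i\pi_i\,g_{l,k}(i)
\]
by~\eqref{eq:bayes}. For other priors~\eqref{eq:kraft} is trivial. Hence
$T_i(\xi_{l,k})\le P_i(M)+k+1$ when $l_i=l$. Now use
$M\geqm2^{-K(l,k)}\xi_{l,k}$.
\end{proof}

\section{Beyond Conditional Complexity}\label{secGap}

One might suspect that Theorem~\ref{thm:any} has a simple explanation: perhaps
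on a computable list every conditional predictor can be replaced by an
enumerable one. Then conditional complexity would still be the reason why $M$
predicts well. The next theorem rules this out.

\begin{theorem}\label{thm:gap}
Let $\X=\bin$.

$(i)$ There is a list with $F_i(M)\leqa0$ for all $i$, in which for every odd
$l$ some task $i$ with $l_i=l$ satisfies
\[
 F_i(V)\ge\ln\frac{l+1}2\qquad\text{and}\qquad
 \E_i\big[K(\mu_i|\om_{1:l})\big]\geqa\log_2l .
\]

$(ii)$ For all $x,y$ we have $V_x(y)\geqm M(y|x)/(\ell(x)+1)$. Hence
$F_i(V)\leqa F_i(M)+\ln(l_i+1)$ on every list.
\end{theorem}

\begin{proof}
$(i)$ For $r\ge0$ and a string $u$ of length $j\le r$ let
\[
 S_r(u):=\{0^r1w\mid w\in\bin^r,\ u\sqsubseteq w\}.
\]
The environment $\mu_{r,u}$ draws a past $x$ uniformly from $S_r(u)$ and then
prints $1^j0^\infty$. The length of the past is $l=2r+1$. Thus the predictor
must guess where the random part of $x$ began.

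For each $r$ we run the following process, starting with $u_0=\epsilon$. In
round $j$, append the task $(\mu_{r,u_j},2r+1)$ to the list. Then enumerate
$V$ until rational lower bounds $0\le v_j(x)\le V_x(1^j0)$, $x\in S_r(u_j)$,
are found whose mean over $S_r(u_j)$ exceeds $1/(r+1)$. If they are found, the
round is complete. If moreover $j<r$, choose $u_{j+1}\in\{u_j0,u_j1\}$ so that
the mean of $v_0+\dots+v_j$ over $S_r(u_{j+1})$ is at least its mean over
$S_r(u_j)$, and start the next round. Running these processes in parallel for
all $r$ produces a list without repetitions.

By induction, if round $j$ is completed, then the mean of $v_0+\dots+v_j$ over
$S_r(u_j)$ exceeds $(j+1)/(r+1)$. The strings $1^k0$ form a prefix-free set,
so $v_0+\dots+v_j\le1$. Hence some round $j\le r$ is started and never
completed. For this $j$, the mean of $V_x(1^j0)$ over $S_r(u_j)$ is at most
$1/(r+1)$. For the corresponding task $i$, Jensen's inequality gives
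\[
 F_i(V)\ge\E_i\big[-\ln V_{\om_{1:l}}(1^j0)\big]\ge\ln(r+1).
\]
From $x\in S_r(u_j)$ and any program for $\mu_i$ we can find $j$, as the only
number with $\mu_i(x1^j0)>0$. So
$V_x(1^j0)\geqm2^{-K(j|x)}\geqm2^{-K(\mu_i|x)}$, and the bound on the
conditional complexity follows.

Now consider $M$. The tasks with past length $2r+1$ have pasts that are
uniform on the nested sets $S_r(u_0)\supset S_r(u_1)\supset\cdots$, each half
as large as the one before. The affinity between rounds $j$ and $k$ is
therefore $2^{-|j-k|/2}$, and its sum over $k$ is at most $3+2\sqrt2<6$. A
machine can compute $l$ after reading the header $0^r1$, so
$\kpm{l}{x}\equa0$ for every possible past. Corollary~\ref{cor:any}$(i)$ with
$B=\ln6$ gives $F_i(M)\leqa0$.

$(ii)$ Choose $c\in\N$ with $M(x)\ge2^{-\ell(x)-c}$ for all $x$. For
$0\le k\le\ell(x)+c$ put
\[
 W_{x,k}(y):=\sup\{2^kM_s(xy)\mid s\in\N,\ M_s(x)\le2^{-k}\},
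\]
with $\sup\emptyset=0$. These are uniformly enumerable semimeasures. For
$k=\lfloor-\log_2M(x)\rfloor$ we have $W_{x,k}(y)=2^kM(xy)\ge M(y|x)/2$. The
average of $W_{x,k}$ over $k$ is an enumerable conditional predictor, so $V$
dominates it.
\end{proof}

On the tasks singled out in $(i)$, the right sides of~\eqref{eq:chs1}
and~\eqref{eq:chs2} have expectation at least $\log_2l-O(1)$, and this remains
so if their second terms are deleted. Changing the notion of conditional
complexity does not help, as long as the resulting bound is also met by some
enumerable conditional predictor.

The argument for $(ii)$ is the usual one from symmetry of information. It
shows that the whole advantage of $M$ comes from knowing the order of
magnitude of $M(x)$. That the complexity of a string can be hard to find from
the string was discovered by G\'acs~\cite{Gac74}, and the sharp bound
$\log_2\ell(x)-O(1)$ is due to Bauwens and Shen~\cite{BS14}. Those results
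exhibit individual strings. In part $(i)$ this knowledge solves every task of
a computable family.

\section{Characterization of Posterior Bounds}\label{secMain}

The length term in Theorem~\ref{thm:any} pays for the fact that $W$ is told
when the future begins, whereas $M$ must always be ready for every computable
environment. We now hold the competitor to the same standard. We also let the
bound depend on the past loss, so as to cover bounds that involve the
deficiency.

\begin{definition}\label{def:bound}
A \emph{universal predictor} is a semimeasure $\rho$ such that $\rho\geqm\mu$
for every computable measure $\mu$, with a factor depending on $\mu$. A
\emph{posterior bound} is a co-enumerable function
$B:\N\times\N\to[0,\infty)$ such that
\[
 B(i,k)\leqa B(i,k')+|k-k'|\quad\text{for all }i,k,k'.
\]
A positive semimeasure $\rho$ \emph{obeys} $B$ on a given list if
$F_i(\rho)\leqa B(i,\lceil P_i(\rho)\rceil)$.
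\end{definition}

Universal predictors need not be effective in any sense. They include the
normalization of $M$, the relativization of $M$ to any oracle, the generalized
universal priors of Schmidhuber~\cite{Sch02}, and all mixtures of the
computable measures with positive weights.

Every co-enumerable $B(i)\ge0$ is a posterior bound that ignores $k$. This
covers~\eqref{eq:chs1}. For~\eqref{eq:chs2}, let $i$ be the task of $(\mu,x)$,
with $\mu$ from a uniformly computable class. Then
$d_\mu(x)=(-P_i(M)-\ln\mu(x))/\ln2$. Compute an integer $d(i,k)$ within
distance $1$ of $(-k-\ln\mu(x))/\ln2$ and put
$B(i,k):=[\kpm{\mu}{x}+K(d(i,k))]\ln2$. This is a posterior bound, because
$K(d)\leqa K(d')+2\log_2(|d-d'|+1)$.

\begin{theorem}\label{thm:main}
For every list and every posterior bound $B$ the following are equivalent.
\begin{enumerate}
\item[$(i)$] $M$ obeys $B$.
\item[$(ii)$] Some universal predictor obeys $B$.
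\item[$(iii)$] There are a universal predictor $\rho$ and a semimeasure
$\sigma$ such that
$T_i(\sigma)\leqa P_i(\rho)+B(i,\lceil P_i(\rho)\rceil)$.
\item[$(iv)$] There is a constant $c$ such that for all priors $\pi$ and all
positive measures $\nu$,
\[
 I(\theta;\om)\le
 \sum_i\pi_i\big[P_i(\nu)+B(i,\lceil P_i(\nu)\rceil)\big]+c .
\]
\end{enumerate}
If $B$ does not depend on its second argument, then $(iv)$ says that for some
$c$ and all priors $\pi$,
\begin{equation}\label{eq:shannon}
 I(\theta;\om)-\sum_{t\ge1}\Prob[L\ge t]\;
 I(\theta;\om_t\mid\om_{<t},\,L\ge t)\;\le\;\E[B(\theta)]+c .
\end{equation}
\end{theorem}

\begin{note*}
In the $t$th term of~\eqref{eq:shannon}, the conditional information is
computed under the law of $(\theta,\om)$ given the event $L\ge t$. If $L=l$ is
constant, the left side is $I(\theta;\om_{l+1:\infty}|\om_{1:l})$, the average
future loss of a Bayesian who knows $\pi$. So the theorem converts an
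inequality that holds on average, for each prior with its own predictor, into
an inequality for $M$ on every single task. It is in the spirit of the
equivalence between linear inequalities for entropy and for
complexity~\cite{HRSV00}, which is proved there with logarithmic accuracy.
\end{note*}

\paradot{A lower bound from the criterion}
Take the environments of~\cite[Lem.\,5]{CHS07}: task $l$ is the sequence
$0^l1^\infty$ with past length $l$. Here $I(\theta;\om)=H(\pi)$, and the sum
in~\eqref{eq:shannon} vanishes. The supremum of $H(\pi)-\E[B(\theta)]$ is
$\ln\sum_le^{-B(l)}$. So $B(l)$ is obeyed by $M$, or by any universal
predictor, only if $\sum_le^{-B(l)}<\infty$, that is, only if
$B(l)\geqa K(l)\ln2$. The conditional predictor $W_x=1^\infty$ has zero loss
on this list. Hence universality cannot be dropped from $(ii)$, and the length
term of Theorem~\ref{thm:any} is attained.

\paradot{An upper bound from the criterion}
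If we count confusable tasks of all lengths, we get a bound that needs neither
a length term nor a deficiency term.

\begin{corollary}\label{cor:conf}
Fix a list and a co-enumerable $B:\N\to[0,\infty)$ with
$\sum_jA(i,j)\le e^{B(i)}$ for all $i$. Then $F_i(M)\leqa B(i)$.
\end{corollary}

\begin{proof}
We verify $(iv)$ with $c=0$. In $L^2(\nu)$ let
$f_i(\om):=\sqrt{\mu_i(\om_{1:l_i})/\nu(\om_{1:l_i})}$. For $l_i\le l_j$ the
Cauchy--Schwarz inequality gives
\[
 \langle f_i,f_j\rangle=\sum_{x\in\X^{l_i}}\sqrt{\frac{\mu_i(x)}{\nu(x)}}
 \sum_{y\in\X^{l_j-l_i}}\sqrt{\mu_j(xy)\nu(xy)}\le A(i,j).
\]
By Jensen's inequality, $a_i:=\langle f_i,1\rangle\ge e^{-P_i(\nu)/2}$. We now
argue as in Selberg's inequality~\cite{Bom71}. With all sums over the support
of $\pi$, put $b_i:=a_ie^{-B(i)}$ and $S:=\sum_ia_ib_i$. Since
$b_ib_j\le(b_i^2+b_j^2)/2$ and $A$ is symmetric,
\[
 S^2\le\Big\|\sum_ib_if_i\Big\|^2\le\sum_{i,j}b_ib_jA(i,j)
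 \le\sum_ib_i^2e^{B(i)}=S .
\]
Thus $\sum_ie^{-P_i(\nu)-B(i)}\le S\le1$. Gibbs' inequality now yields
$I(\theta;\om)\le H(\pi)\le\sum_i\pi_i[P_i(\nu)+B(i)]$.
\end{proof}

\paradot{Finite versus infinite horizon}
Theorem~\ref{thm:main} concerns the loss over the entire future, and this
matters. Suppose that each task also has a horizon $n_i>l_i$, computable from
$i$, and let $F'_i(\rho):=D_{n_i}(\mu_i\|\rho)-P_i(\rho)$ be the future loss
up to that horizon. Then a logarithmic term appears, and it is needed.

\begin{lemma}\label{lem:horizon}
$(i)$ If $B:\N\to[0,\infty)$ is co-enumerable and $F'_i(\rho)\leqa B(i)$ for
some universal predictor $\rho$, then $F'_i(M)\leqa B(i)+K(n_i)\ln2$.

$(ii)$ There are a list with horizons and a universal predictor $\rho$ such
that $F'_i(\rho)\leqa0$ for all $i$, while
$F'_i(M)\geqa\ln n_i-3\ln\ln n_i$ on a sequence of tasks with $n_i\to\infty$.
\end{lemma}

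\begin{proof}
$(i)$ Let $\mu'_i$ follow $\mu_i$ for $n_i$ steps and then print zeros. Let
$\sigma$ be the semimeasure that, for each string $z$, puts mass
$2^{-K(\ell(z))}\rho(z)$ on $z0^\infty$. Then
\[
 D(\mu'_i\|\sigma)\le D_{n_i}(\mu_i\|\rho)+K(n_i)\ln2
 \leqa P_i(\rho)+B(i)+K(n_i)\ln2 .
\]
This is condition $(iii)$ of Theorem~\ref{thm:main} for the list
$(\mu'_i,l_i)$ and the bound $B(i)+K(n_i)\ln2$. So $M$ obeys that bound on
that list. The claim follows, since the two lists have the same past losses
and $D_{n_i}(\mu_i\|M)\le D(\mu'_i\|M)$.

$(ii)$ For each $r\ge1$ we run a process that keeps $r$ distinct \emph{live}
strings $v_1,\ldots,v_r$ of equal length. Initially they are the first $r$
extensions of $h:=0^r1$ of length $2r+1$. In each round, append to the list
the task whose environment is uniform on the sequences $v_a0^\infty$, with
past length $r+1$ and horizon $\ell(v_a)+1$. Then wait until
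$M(v_a0)>2^{-r}$ is found for some $a$. Declare this string $v_a0$
\emph{dead}, replace $v_a$ by $v_a1$, append $0$ to the other live strings,
and start the next round.

The dead strings form a prefix-free set, so fewer than $2^r$ rounds are
completed. In the last round $M(v_a0)\le2^{-r}$ for all $a$, and the horizon
$n$ satisfies $2r+2\le n\le2^{r+2}$. As $M(h)\geqm r^{-2}$, the loss of $M$ on
that task is
\[
 \frac1r\sum_a\ln\frac{M(h)}{r\,M(v_a0)}\geqa r\ln2-3\ln r
 \geqa\ln n-3\ln\ln n .
\]

Let the semimeasure $\rho_r$ put mass $1/(2r)$ on $v_a0^\infty$ for each final
live string $v_a$, and mass $2^{-r-1}$ on $z0^\infty$ for each dead string
$z$. Then $\rho:=\frac12M+\frac12\sum_rM(0^r1)\rho_r$ is a universal
predictor. We have $\rho(h)\le M(h)$, and so $\rho(y|h)\ge\rho_r(hy)/2$. In
any round, at most one of the $r$ strings $v_a0$ dies, and each of the others
has $\rho_r$-mass at least $1/(2r)$. Hence
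$F'_i(\rho)\le2\ln2+\frac1r\ln2^{r+1}\le4\ln2$ for all tasks.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{secProof}

The implication $(i)\Rightarrow(ii)$ holds because $M$ is universal, and
$(ii)\Rightarrow(iii)$ follows from~\eqref{eq:chain} with $\sigma=\rho$. The
idea for $(iii)\Rightarrow(iv)$ is as follows. If the Shannon inequality fails
by arbitrarily large amounts, then counterexamples can be found by search. A
universal predictor must do almost as well on the past as the measures in
these counterexamples, and the bound then promises a smaller total loss than
even the Bayes mixture achieves. For $(iv)\Rightarrow(i)$ we use
Lemma~\ref{lem:code}.

First we rewrite the bound so that it is monotone in the past loss. For real
$p\ge0$ let
\[
 G_i(p):=\inf\{k+B(i,k)\mid k\in\N,\ k>p\}.
\]

\begin{claim}\label{claim:G}
The function $G_i$ is nondecreasing, and $G_i(p)$ can be approximated from
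above, uniformly in $i$ and in upper approximations of $p$. Moreover,
$G_i(p)\equa p+B(i,\lceil p\rceil)$, and there is a constant $c_0$ such that
\begin{equation}\label{eq:slow}
 G_i(p+a)\le G_i(p)+2a+c_0\quad\text{for all $i$ and all }p,a\ge0 .
\end{equation}
\end{claim}

By this claim, $p+B(i,\lceil p\rceil)$ may be replaced by $G_i(p)$ throughout
the theorem. In particular, $(iv)$ says that for some $c$, all priors $\pi$
and all positive measures $\nu$ satisfy
\begin{equation}\label{eq:crit}
 I(\theta;\om)\le\sum_i\pi_i\,G_i(P_i(\nu))+c .
\end{equation}

\paradot{From the inequality to $M$}
Assume~\eqref{eq:crit}, with $c\in\N$. Apply it to a measure $\nu\ge M$. Since
$P_i(\nu)\le P_i(M)$ and $G_i$ is nondecreasing, the function
$g(i):=G_i(P_i(M))+c$ satisfies~\eqref{eq:kraft}. It is co-enumerable by
Claim~\ref{claim:G}. Lemma~\ref{lem:code} and the dominance of $M$ give
\[
 T_i(M)\leqa g(i)\equa P_i(M)+B(i,\lceil P_i(M)\rceil).
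\]
By~\eqref{eq:chain}, $M$ obeys $B$. This proves $(iv)\Rightarrow(i)$.

\paradot{From a universal predictor to the inequality}
We use the following effective form of the negation of $(iv)$.

\begin{claim}\label{claim:search}
If~\eqref{eq:crit} fails for every $c$, then there are priors $\pi^m$ and
uniformly computable positive measures $\nu_m$, $m\ge1$, such that under
$\pi^m$
\[
 I(\theta;\om)>\sum_i\pi^m_i\,G_i(P_i(\nu_m))+3m .
\]
\end{claim}

Assume that $(iii)$ holds, say $T_i(\sigma)\le G_i(P_i(\rho))+c_1$, and that
$(iv)$ fails. The measure $\sum_{m\ge1}2^{-m}\nu_m$ is positive and
computable. As $\rho$ is universal, there is an $a\ge0$ with
$\rho\ge e^{-a-m}\nu_m$ for all $m$. Hence $P_i(\rho)\le P_i(\nu_m)+a+m$ for
all $i$ and $m$. Under $\pi^m$, inequalities~\eqref{eq:bayes}
and~\eqref{eq:slow} now give
\[
 I(\theta;\om)\le\sum_i\pi^m_i\,T_i(\sigma)
 \le\sum_i\pi^m_i\,G_i(P_i(\nu_m))+2m+2a+c_0+c_1 .
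\]
For $m\ge2a+c_0+c_1$ this contradicts Claim~\ref{claim:search}. So
$(iii)\Rightarrow(iv)$.

\paradot{The explicit form}
If $B$ ignores its second argument, $(iv)$ involves $\nu$ only through
\[
 \sum_i\pi_iP_i(\nu)=\sum_{t\ge1}\Prob[L\ge t]\;
 \E\Big[\ln\frac{\mu_\theta(\om_t|\om_{<t})}{\nu(\om_t|\om_{<t})}
 \,\Big|\,L\ge t\Big].
\]
This sum is finite, and the distributions $\nu(\cdot|x)$ of the next symbol
can be chosen independently for different $x$. By Gibbs' inequality, the
infimum of the $t$th expectation is approached as $\nu(b|x)$ tends to
$\Prob[\om_t=b\mid\om_{<t}=x,\,L\ge t]$, and it equals
$I(\theta;\om_t|\om_{<t},L\ge t)$. This turns $(iv)$
into~\eqref{eq:shannon}. It remains to prove the two claims.

\begin{proof}[Proof of Claim~\ref{claim:G}]
Monotonicity is clear. Approximation from above is possible because the
condition $k>p$ is semidecidable and $B$ is co-enumerable. Every integer $k>p$
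satisfies $k\ge\lceil p\rceil$, so Definition~\ref{def:bound} gives
$k+B(i,k)\geqa\lceil p\rceil+B(i,\lceil p\rceil)$. For $k=\lceil p\rceil+1$ it
also gives the reverse inequality. Hence
$G_i(p)\equa p+B(i,\lceil p\rceil)$. Finally,
\[
 G_i(p+a)\equa p+a+B(i,\lceil p+a\rceil)
 \leqa p+B(i,\lceil p\rceil)+2a\equa G_i(p)+2a .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:search}]
Call a measure \emph{simple} if its next-symbol probabilities are positive
rationals and are uniform beyond some length. Such a measure is given by a
finite table. We show that for each $m$ there are a prior $\pi$ with rational
weights, a simple measure $\nu$, and a length $n$ such that
\begin{equation}\label{eq:witness}
 I(\theta;\om_{1:n})>\sum_i\pi_i\,G_i(P_i(\nu))+3m .
\end{equation}
Start with $\pi$ and $\nu'$ that violate~\eqref{eq:crit} for $c=3m+2+c_0$. The
support of $\pi$ is finite, so some simple $\nu$ has
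$P_i(\nu)\le P_i(\nu')+1$ on this support. By~\eqref{eq:slow},
$I(\theta;\om)>\sum_i\pi_iG_i(P_i(\nu))+3m$. Hence~\eqref{eq:witness} holds
for large $n$. For fixed support, $\nu$ and $n$, both sides are continuous in
$\pi$, so the weights can be made rational.

The left side of~\eqref{eq:witness} is computable from $(\pi,n)$, and the
right side is co-enumerable in $(\pi,\nu,m)$. So a search through all triples
$(\pi,\nu,n)$ finds one that satisfies~\eqref{eq:witness}. Take $\pi^m$ and
$\nu_m$ from the first triple found.
\end{proof}

\section{Discussion}\label{secDisc}

\paradot{Conclusion}
On a computable list of tasks, the co-enumerable bounds on the expected future
loss of $M$ are exactly the solutions of a Shannon information inequality. No
universal predictor, however incomputable, obeys a bound that $M$ does not
obey. An arbitrary predictor can gain at most the information needed to locate
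the end of the past. In contrast, the restarted predictor, and with it every
bound that comes from a program for $\mu$ given the past, can be worse than
$M$ by $\ln l-O(1)$.

\paradot{The role of the list}
The bounds~\eqref{eq:chs1} and~\eqref{eq:chs2} hold for all computable
measures with one constant, while our constants depend on the list. This
cannot be avoided. Theorem~\ref{thm:main} fails for a co-enumerable bound on
all programs that is required to hold only for the total ones, even when the
past is empty.

To see this, let the program $p_{k,j}$, for $k\ge1$ and $j\ge0$, print
$0^k10^j10^\infty$ while enumerating $M$, and fall silent if it finds that
$M(0^k10^j1)>2^{-k}$. Mark $p_{k,j}$ if $M(0^k10^{j'}1)>2^{-k}$ for all
$j'<j$. The marked programs can be enumerated, and for each $k$ exactly one of
them prints an infinite sequence. Let $B(p)$ be Solomonoff's bound
$K(p)\ln2$, capped at $2\ln k$ for the marked $p_{k,j}$. Mixing $M$ with these
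sequences, with weights proportional to $k^{-2}$, gives a universal predictor
that obeys $B$. But $M$ loses at least $k\ln2$ on the $k$th sequence.

\paradot{Open problems}
Our results have additive constants, so they say nothing about the rate at
which a small future loss tends to zero. Is there a similar characterization,
with multiplicative accuracy, for some suitably normalized predictor? For
finite horizons, Lemma~\ref{lem:horizon} gives the largest advantage of other
universal predictors over $M$ only to within $O(\ln\ln n)$, and we have no
exact description of the bounds that $M$ satisfies there. Finally, the list in
Theorem~\ref{thm:gap} is built by diagonalization. It would be interesting to
find a natural statistical model in which $M$ outperforms every computable
predictor by an unbounded amount.

\end{document}
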